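# The Price of Partial Observation in Population Dynamics Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much partial observation costs in the online control of population dynamics. Lu, Sun and Zhang (2025) give $\tilde O(\sqrt T)$ regret under partial observation when the treated fraction of the population is fixed in advance. In the original model of Golowich et al. (2024), as in quarantine or harvesting, this fraction is a decision. It multiplies the hidden state, so the controller cannot compute what another policy would have observed.

We prove that once the fraction may vary over an interval, the minimax regret against mixing linear dynamic controllers is $\tilde\Theta(T^{2/3})$, and we attain this rate in polynomial time. For populations with $k\ge1$ adjustable rates, we prove that the minimax regret against the best fixed setting of the rates is
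$$\tilde\Theta\Big(T^{\max\{\frac23,\ \frac{k+1}{k+3}\}}\Big).$$
This upper bound covers unknown polynomial dynamics that forget their initial state. The lower bound holds for a known bilinear system with at most $5k+2$ states, on which full observation would give $\tilde O(\sqrt T)$.

Our main tool is a multiscale estimator of counterfactual costs. In the original model, one short probe at a random strength gives bounded and nearly unbiased cost estimates for all policies at all strengths, even when the costs are not smooth.

## 1 Introduction

Online non-stochastic control (Agarwal et al., 2019) seeks controllers that compete with the best policy in hindsight under adversarial costs and disturbances. For a known stable linear system, partial observation does not change the optimal $\tilde O(\sqrt T)$ rate (Simchowitz et al., 2020).

Golowich et al. (2024) brought this framework to populations. Their controller sees the whole population and decides both how to intervene and what fraction to treat. Lu, Sun and Zhang (2025) studied the realistic case in which only a few measurements are available. They again obtained the rate $\tilde O(\sqrt T)$, but with the treated fraction held fixed. This leaves open the problem of learning *how much* to intervene in a population that one cannot see. We solve this problem and show that its rates are different.

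**Problem setting.** Let $\Delta^d$ be the probability simplex. Stochastic matrices are column-stochastic.

**Definition 1 (Partially observed simplex LDS with adjustable strength).** Let $A,B\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{d_y\times d}$ be known stochastic matrices, with $2\le d_y\le d$, and let $\mathcal I=[\underline\alpha,\overline\alpha]\subseteq[0,1]$. Under strengths $\alpha_t\in\mathcal I$ and controls $u_t\in\Delta^d$, the system follows
$$x_{t+1}=(1-\gamma_t)\big[(1-\alpha_t)Ax_t+\alpha_tBu_t\big]+\gamma_tw_t,\qquad y_t=Cx_t .$$

Nature fixes $x_1,w_t\in\Delta^d$, $\gamma_t\in[0,1]$ and costs $c_t$ in advance. In round $t$ the controller sees $y_t$ and $\gamma_t$, chooses $(\alpha_t,u_t)$, and is then shown the function $c_t$. Its regret against a class $\Pi$ is
$$\mathbb E\sum_{t=1}^Tc_t(y_t,u_t,\alpha_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y^\pi_t,u^\pi_t,\alpha^\pi_t).$$
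The case $C=I$ is the model of Golowich et al., and the case $\underline\alpha=\overline\alpha$ is that of Lu et al.

**Technical challenges.**

- **Counterfactuals cannot be computed.** With a fixed strength, subtracting the known effect of past controls leaves a signal shared by all policies. With an adjustable strength, each strength has its own signal, and the controller sees only one of them.
- **Experiments have lasting effects.** A change of strength disturbs the population for several rounds, so exploration must be rare or local.
- **Costs are neither convex nor smooth in the strength.** Observations are polynomial in the strength, but the cost may have kinks. Bandit convex optimization and polynomial interpolation therefore do not apply directly.

**Results and techniques.** For Definition 1 with $\underline\alpha<\overline\alpha$, the minimax regret is $\tilde\Theta(T^{2/3})$ (Theorem 11). With $k$ adjustable rates, which we call *levers*, the exponent is $\max\{2/3,(k+1)/(k+3)\}$ (Theorem 13). So the first lever raises the exponent from $1/2$ to $2/3$, the next two leave it unchanged, and further levers push it towards $1$. In particular, for no $c>0$ does a bound $\mathrm{poly}(d)\,T^{1-c}$ hold for all rapidly mixing bilinear populations. Two ideas drive the proofs.

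1. **Multiscale counterfactual estimation.** The controller knows the cost function, so it can split the cost into pieces of amplitude $2^{-j}$. The $j$-th piece is nearly a low-degree polynomial in the levers on cells of width $2^{-j}$. Its small amplitude offsets the importance weight of its small cell.
2. **Hidden dips.** We hide a dip of width $h$ and depth $h^2$ in the expected cost. A randomly drifting density masks the dip, so the controller must keep moving to detect it.

**Related works.** The closest works are the two population papers above. The counterfactual tracking framework of Xu (2026) handles general policy classes but requires their trajectories to be simulated, which is impossible here. Sattar et al. (2026) review learning and control of bilinear systems, including the failure of the separation principle.

Methods that use only the realized cost have weaker guarantees. Switching among $N$ controllers costs $\tilde O(N^{1/3}T^{2/3})$ (Arora et al., 2012; Li et al., 2023), and discretizing our classes makes $N$ a power of $T$. Lipschitz bandits with movement costs in dimension $k$ have rate $T^{(k+1)/(k+2)}$ (Koren et al., 2017), which is worse than ours for every $k\ge2$. Astudillo and Frazier (2019) exploit an observed inner function in Bayesian optimization.

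We borrow several tools:

- one-point estimation (Flaxman et al., 2005) and Legendre kernels (Bach and Perchet, 2016);
- multilevel telescoping (Giles, 2008) and chaining (Cesa-Bianchi et al., 2017);
- hierarchical sampling (Koren et al., 2017);
- the multiscale random walk of Dekel et al. (2014), whose argument gives our $T^{2/3}$ lower bound once it is embedded in a population.

**Organization.** Section 2 develops the estimator. Section 3 treats adjustable strength, and Section 4 treats $k$ levers. The appendices contain the proofs.

Throughout, $\Lambda$ denotes a quantity bounded by $(2d\tau\Gamma\log T)^{c}$, where $c$ depends only on $k$ and $\tau,\Gamma$ are the stability parameters defined below. Its value may change from line to line. In Section 3, $k=1$ and $\Gamma=d+1$. Our upper bounds are trivial unless $T$ exceeds the quantities $\Lambda$ that occur, so we assume that it does.

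## 2 Multiscale Counterfactual Estimation

**Motivation.** Let $Z(a)$ be what the controller would see under the lever setting $a\in[0,1]^k$. We observe $Z(a)$ at one random $a$, and we want to estimate $\Phi(Z(b))$ for another setting $b$ and a known Lipschitz function $\Phi$. An unbiased estimate of $Z(b)$ is not enough, because $\Phi$ is nonlinear. We therefore decompose $\Phi$ first and interpolate each piece on its own scale.

**Definitions.**

**Definition 2 (Regular map).** Let $G\in\mathbb N$. A polynomial map $Z:\mathbb R^k\to\mathbb R^D$, of any degree, is *$G$-regular* if $\|Z(a)-Z(b)\|_2\le G\|a-b\|_\infty$ for all $b\in[0,1]^k$ and $a\in\mathbb C^k$ with $\|a-b\|_\infty\le1/G$.

Fix such a map. Let $\Phi:\mathbb R^D\to\mathbb R$ be $L$-Lipschitz in $\ell_2$, with $|\Phi\circ Z|\le L$ on $[0,1]^k$, and assume $G,L,D\le\Lambda$. The *level-$j$ cells* partition $[0,1]^k$ into a grid of cubes of side $r_j=2^{-j}/(2G)$. We write $Q_j(b)$ for the one containing $b$.

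**Definition 3 (Increments and kernel).** For $\xi\sim N(0,I_D)$ and $j\ge0$, let $\Phi_j(\zeta)=\mathbb E\,\Phi(\zeta+2^{-j}\xi)$ and $\Psi_j=\Phi_j-\Phi_{j-1}$, where $\Phi_{-1}=0$. Let $\bar\xi=\xi\,\mathbf 1[\|\xi\|_2\le\sqrt D+4\sqrt{\log T}]$. The sampled increment is
$$\hat\Psi_j(\zeta)=\Phi(\zeta+2^{-j}\bar\xi)-\mathbf 1[j\ge1]\,\Phi(\zeta+2^{1-j}\bar\xi).$$
For a cell $Q$, let $a\mapsto\hat a$ rescale $Q$ to $[-1,1]^k$. With $m=\lceil5\log_2T\rceil$ and the Legendre polynomials $\mathsf L_n$, let
$$\mathcal K_Q(b,a)=\prod_{i=1}^k\sum_{n=0}^{m-1}(2n+1)\,\mathsf L_n(\hat b_i)\,\mathsf L_n(\hat a_i).$$

### 2.1 Key Properties

A *reading at $a$* is a random vector $\hat Z$ with $\|\hat Z-Z(a)\|_2\le\Lambda T^{-3}$. The vector $\bar\xi$ is always drawn independently of $(a,\hat Z)$.

**Lemma 4 (One-sample estimate).** Let $Q$ be a level-$j$ cell with $2^j\le2T$, and let $b\in Q$ and $v\in[0,1]^k$. Let $\hat Z$ be a reading at a uniformly random $a\in Q$, and put
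$$X_j(b,v)=\big(\mathcal K_Q(b,a)+\langle\nabla_b\mathcal K_Q(b,a),v-b\rangle\big)\,\hat\Psi_j(\hat Z).$$
Then $|X_j(b,v)|\le\Lambda(2^{-j}+\|v-b\|_\infty)$. Moreover, with $g_j=\Psi_j\circ Z$,
$$\big|\mathbb EX_j(b,v)-g_j(b)-\langle\nabla g_j(b),v-b\rangle\big|\le\Lambda T^{-2}.$$

In one dimension, a single sample serves every level and every target.

**Corollary 5 (One probe suffices).** Let $k=1$ and let $\hat Z$ be a reading at a uniformly random $a\in[0,1]$. For every $b\in[0,1]$, the estimate
$$\mathrm{Est}(\Phi,b)=\sum_{j=0}^{\lceil\log_2T\rceil}\frac{\mathbf 1[a\in Q_j(b)]}{r_j}\,X_j(b,b)$$
satisfies $|\mathrm{Est}(\Phi,b)|\le\Lambda$ and $|\mathbb E\,\mathrm{Est}(\Phi,b)-\Phi(Z(b))|\le\Lambda/T$.

**Lemma 6 (Local near-convexity).** Suppose $\Phi$ is convex, and let $\tilde f=\Phi_j\circ Z$. If $a,b\in[0,1]^k$ and $\|a-b\|_\infty\le r_0$, then
$$\tilde f(a)\ge\tilde f(b)+\langle\nabla\tilde f(b),a-b\rangle-2LG^2\|a-b\|_\infty^2 .$$

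### 2.2 Application to Control

Regular maps arise from any polynomial population model that forgets its past.

**Definition 7 (Lever system).** Let $F$ be a polynomial map sending $\Delta^d\times[0,1]^k$ into $\Delta^d$. The associated *$k$-lever system* is
$$x_{t+1}=(1-\gamma_t)F(x_t,a_t)+\gamma_tw_t,\qquad y_t=Cx_t .$$
We write $x_t(a)$ and $y_t(a)$ for its run under the constant setting $a$. For $\tau,\Gamma\ge1$, the system is *$(\tau,\Gamma)$-forgetting* if:

1. the first and second partial derivatives of the coordinates of $F$ are bounded by $\Gamma$ at all complex points within $\ell_\infty$-distance $1$ of $\Delta^d\times[0,1]^k$;
2. under every constant setting and Nature's disturbances, the map from the state at time $t$ to the state at time $t+n$ is $\Gamma2^{-n/\tau}$-Lipschitz on $\Delta^d$ in $\ell_1$, for all $t$ and $n$.

**Lemma 8 (Tracking and regularity).** In a $(\tau,\Gamma)$-forgetting system:

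(a) under any settings $a_1,a_2,\dots$ and for every $b$, we have $\|x_t-x_t(b)\|_1\le\Lambda\sum_{i=1}^{t-1}2^{-i/\tau}\|a_{t-i}-b\|_\infty$;

(b) the map $a\mapsto x_t(a)$ is $\Lambda$-regular, uniformly in $t$.

## 3 Controlling with Adjustable Strength

We return to Definition 1. We normalize the Lipschitz constant of the costs to one.

**Assumption 9 (Costs).** Each $c_t(y,u,\alpha)$ is $1$-Lipschitz in $\ell_1$, is convex in $(y,u)$, and has minimum $0$. In particular $0\le c_t\le5$.

The comparators are the simplex linear dynamic controllers (LDCs) of Lu et al., now with any strength and any internal dimension.

**Definition 10 (Comparator class).** A *simplex-LDC* $\pi$ has a constant strength $\alpha\in\mathcal I$ and an internal state $s_t\in\Delta^{d_s}$, with $s_1$ uniform. It follows
$$s_{t+1}=(1-\gamma_t)(A_\pi s_t+B_\pi y_t)+\gamma_ts_1,\qquad u_t=C_\pi s_t+D_\pi y_t,$$
where $A_\pi s+B_\pi y\in\Delta^{d_s}$ and $C_\pi s+D_\pi y\in\Delta^d$ for all $s\in\Delta^{d_s}$ and $y\in\Delta^{d_y}$. Its closed-loop matrix is
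$$\mathbb A=\begin{bmatrix}(1-\alpha)A+\alpha BD_\pi C&\alpha BC_\pi\\ B_\pi C&A_\pi\end{bmatrix}.$$
For $\tau\in\mathbb N$, the class $\Pi_\tau$ consists of those $\pi$ with $\|\mathbb A^\tau(X-X')\|_1\le\frac12$ for all $X,X'\in\Delta^d\times\Delta^{d_s}$. We assume that it is nonempty.

Taking $d_s=1$ includes all $\tau$-mixing Markov policies $u_t=Ky_t$.

**Theorem 11 (Minimax regret with adjustable strength).**

(a) Under Assumption 9, Algorithm 1 runs in polynomial time and has regret at most $\mathrm{poly}(d,\tau,\log T)\,T^{2/3}$ against $\Pi_\tau$.

(b) There is a system with $d=4$ and $d_y=2$ with the following property. For every $\underline\alpha<\overline\alpha$ there is a fixed affine cost for which every controller has worst-case regret $\Omega\big((\overline\alpha-\underline\alpha)^2T^{2/3}/\log T\big)-O(1)$ against the Markov policies in $\Pi_3$.

### 3.1 Our Algorithm

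**Signals.** Let $\theta(\alpha)=\frac12\max_{p,q\in\Delta^d}\|((1-\alpha)A)^\tau(p-q)\|_1$, which is nonincreasing in $\alpha$. Appendix B.1 shows that every comparator has its strength in the interval $\{\alpha\in\mathcal I:\theta(\alpha)\le5/8\}$. Parametrize this interval affinely as $\alpha(a)$ for $a\in[0,1]$.

Let $u_0=\mathbf 1/d$ and $P_a=(1-\alpha(a))A+\alpha(a)Bu_0\mathbf 1^\top$. The *reference system* is the one-lever system $F(x,a)=P_ax$. Under a constant setting $a$, its output is
$$o_t(a)=\sum_{n=1}^t\lambda_{t,n}CP_a^{n-1}w_{t-n},\qquad\text{where}\quad\bar\lambda_{t,i}=\prod_{l=1}^i(1-\gamma_{t-l}),\quad\lambda_{t,n}=\gamma_{t-n}\bar\lambda_{t,n-1}.$$
By convention $\gamma_0=1$, $w_0=x_1$, $\bar\lambda_{t,i}=0$ for $i\ge t$, and signals at times $t\le0$ are zero. The controller computes $\hat o_t=y_t-Cq_t$, where $q_1=0$ and
$$q_{t+1}=(1-\gamma_t)\big[(1-\alpha_t)Aq_t+\alpha_tB(u_t-u_0)\big].$$

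**Definition 12 (Learning class).** For $b\in[0,1]$, let $\mathcal M_b$ be the polytope of tuples $M=(M^{[0]},\dots,M^{[H]})$ of matrices in $[-1,1]^{d\times d_y}$ such that the columns of $M^{[0]}$ sum to $1$, all other columns sum to $0$, and
$$U_n(M):=\sum_{i=0}^{\min(H,n-1)}M^{[i]}CP_b^{\,n-1-i}\ge0\quad\text{entrywise for all }n\le T.$$

The pair $(b,M)$ stands for the strength $\alpha=\alpha(b)$ together with the controls and outputs
$$u_t(b,M)=\sum_{i=0}^H\bar\lambda_{t,i}M^{[i]}o_{t-i}(b),\tag{1}$$
$$y_t(b,M)=o_t(b)+\alpha\sum_{i\ge1}\bar\lambda_{t,i}\,C((1-\alpha)A)^{i-1}B\big(u_{t-i}(b,M)-u_0\big).\tag{2}$$
Since $\bar\lambda_{t,i}\lambda_{t-i,n-i}=\lambda_{t,n}$, we have $u_t(b,M)=\sum_n\lambda_{t,n}U_n(M)w_{t-n}\in\Delta^d$.

The parametrization (1) follows Lu et al. We enforce feasibility by linear constraints, in the spirit of Li, Das and Li (2021). We avoid the Minkowski extension of Lu et al. because, as defined there, it need not be convex: $x^2$ on $[-1,1]$ extends to $|x|$ outside that interval.

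**Loss function.** The loss $f_t(b,M)=c_t(y_t(b,M),u_t(b,M),\alpha(b))$ is convex in $M$. Let $Z_t(a)=(o_{t-2H}(a),\dots,o_t(a))$. Define $\Phi_t^{b,M}(\zeta)$ as follows. Substitute $\zeta$ for $Z_t(b)$ in (1) and (2), cut the sum in (2) at $i=H$, project the resulting $y_t$ and $u_t$ onto their simplices in $\ell_2$, and apply $c_t(\cdot,\cdot,\alpha(b))$. The controller knows this function after round $t$.

> **Algorithm 1.** Set $H=\lceil8\tau\log_2T\rceil$, $S=\lceil T^{1/3}\rceil$ and $N=\lfloor T/(3H+S)\rfloor$. Let $\mathcal B$ be the grid of spacing $1/(16\tau T)$ in $[0,1]$, and let $p_1$ be uniform on $\mathcal B$. For each $b\in\mathcal B$, start a copy of the bandit convex optimization algorithm of Fokkema et al. (2024) on $\mathcal M_b$. Let $R\ge5$ be the bound on $|\mathrm{Est}|$ from Corollary 5.
>
> Epoch $n=1,\dots,N$ has $3H$ warm-up steps followed by a set $\mathcal S_n$ of $S$ scored steps.
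>
> 1. Each copy $b$ proposes $M_n^b$. Draw $b_n\sim p_n$, a uniform time $t_n\in\mathcal S_n$, and a uniform probe $a\in[0,1]$.
> 2. Play the $\ell_2$ projection onto $\Delta^d$ of $\sum_{i=0}^H\bar\lambda_{t,i}(M_n^{b_n})^{[i]}\hat o_{t-i}$. Use strength $\alpha(a)$ for $t_n-3H\le t<t_n$, and $\alpha(b_n)$ otherwise.
> 3. For each $b$, compute $\mathrm{Est}(\Phi_{t_n}^{b,M_n^b},b)$ from the reading $(\hat o_{t_n-2H},\dots,\hat o_{t_n})$. Draw a bit $\beta_n(b)$ with mean $\frac12+\frac{\mathrm{Est}}{2R}$ and give it to copy $b$ as its loss.
> 4. Set $p_{n+1}(b)\propto p_n(b)\exp(-\beta_n(b)/\sqrt N)$.
>
> Play arbitrarily in any remaining steps.

### 3.2 Proof Overview

Every comparator $\pi$ is approximated by a pair $(b,M)$ with $b\in\mathcal B$ and $M\in\mathcal M_b$. Write $c_t$ and $c_t^\pi$ for the costs paid by the algorithm and by $\pi$. At a scored step of epoch $n$,
$$c_t-c_t^\pi=\underbrace{c_t-f_t(b_n,M_n^{b_n})}_{\text{execution}}+\underbrace{f_t(b_n,M_n^{b_n})-f_t(b,M_n^b)}_{\text{choice of strength}}+\underbrace{f_t(b,M_n^b)-f_t(b,M)}_{\text{choice of feedback}}+\underbrace{f_t(b,M)-c_t^\pi}_{\text{approximation}}.$$
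The execution error matters in only $O(H)$ steps per epoch. By Corollary 5, one probe gives every copy a bounded loss estimate, including the copies that were not played. The two middle terms therefore sum to at most $\Lambda S\sqrt N$, and the size of the grid enters only through its logarithm.

The lower bound uses a population with two hidden juvenile stages and one observed adult stage. The number of adults depends on the product of two consecutive survival rates. This lets an affine cost charge for every change of strength.

## 4 Extending to Several Levers

### 4.1 Motivation: Interventions That Act on Rates

A realistic programme sets several rates at once. Suppose each individual takes a test with $k$ outcomes, and those with outcome $i$ are treated with probability $a_i$. Let $A_1$ and $A_0$ be the transition matrices of treated and untreated individuals. Then
$$F(x,a)=\sum_{i=1}^k\big(a_iA_1+(1-a_i)A_0\big)\operatorname{diag}(C_{i,\cdot})\,x .$$
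Constant settings are exactly the memoryless randomized treatment policies. The system is forgetting if the resulting chains have a common mixing time.

Definition 7 also allows nonlinear models, such as a discrete SIR model with adjustable contact and vaccination rates. There the second condition holds, for example, when turnover is fast enough that $(1-\gamma_t)F(\cdot,a)$ is a uniform contraction.

### 4.2 Our Algorithm and Result

In round $t$ the controller sees $y_t$, chooses $a_t\in[0,1]^k$, and is shown $c_t$. Each $c_t(y,a)$ is jointly convex, is $1$-Lipschitz in $\ell_1$, and has minimum $0$. The regret is
$$\mathbb E\sum_{t=1}^Tc_t(y_t,a_t)-\min_{a\in[0,1]^k}\sum_{t=1}^Tc_t(y_t(a),a).$$

**Theorem 13 (Minimax regret with $k$ levers).** Let $k\ge1$ and $\rho_k=\max\{\frac23,\frac{k+1}{k+3}\}$.

(a) Algorithm 2 has regret at most $(2d\tau\Gamma\log T)^{O_k(1)}\,T^{\rho_k}$ on every $(\tau,\Gamma)$-forgetting $k$-lever system. It does not need to know $F$, $C$ or $\gamma_t$.

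(b) There are a $(1,O_k(1))$-forgetting bilinear system with at most $5k+2$ states and a fixed convex cost for which every controller has worst-case regret $\Omega_k(T^{\rho_k}/\log T)$. This holds even if $F$, $C$ and $\gamma_t$ are known.

The loss in (b) is due to partial observation. A controller that saw the state could recover the disturbances and compute every counterfactual cost. A low-switching experts algorithm (Geulen et al., 2010) on a fine grid would then have regret $\tilde O(\sqrt T)$.

Algorithm 2 appears in Appendix C. It runs exponential weights over the vertices of patches of width about $h$, and plays the weighted barycentre of a sampled patch.

### 4.3 New Technical Ingredients

The following calculation explains the exponent. Suppose we can afford an error of $h^2$ per step. By Lemma 6, the loss is convex up to this error on a patch of width $h$, so values and gradients at one point per patch suffice.

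At a scale $r\ge h$ there are $r^{-k}$ cells. The corresponding increment has amplitude $r$, so estimating it to accuracy $h^2$ takes $r^2/h^4$ probes per cell. If the cells are visited in a tree order, each probe needs movement of only about $r$. Scale $r$ therefore costs $r^{3-k}/h^4$. The coarsest scale dominates for $k\le3$, and the scale $r=h$ dominates for $k\ge3$. Equating this cost with $Th^2$ gives $T^{\rho_k}$.

For the lower bound, the controller observes a random affine function $z(a)$ and pays $|z(a)|$. A fraction of order $h$ of these functions vanish within distance $h$ of a secret point. Reweighting them creates a dip of depth $h^2$ there, while barely changing the law of the observation elsewhere. We mix them with constant functions whose density drifts in a function space. The drift hides the reweighting from a controller that stays still.

## 5 Conclusion

Partial observation changes the regret exponent as soon as the controller chooses how strongly to intervene. We found the exact exponent for the model of Golowich et al. and for every number of levers.

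We have not optimized the polynomial factors, and those in Theorem 13 grow exponentially with $k$. Our rates are also worst-case over systems. It remains open to determine the rate for each individual sensor $C$.

## Appendix A. Omitted Proofs from Section 2

### A.1 Proof of Lemma 4

**Step 1: the increment is small on a complex neighbourhood.** Let $\sigma=2^{-j}$. As a Gaussian convolution, $\Phi_j$ extends to an entire function. For real $x,y$,
$$\Phi_j(x+iy)-\Phi(x)=e^{\|y\|_2^2/2\sigma^2}\,\mathbb E\big[(\Phi(x+\sigma\xi)-\Phi(x))\,e^{i\langle y,\xi\rangle/\sigma}\big].$$
If $\|y\|_2\le\sigma$, this has modulus at most $e^{1/2}L\sqrt D\sigma$. Applying this at levels $j$ and $j-1$ gives $|\Psi_j(x+iy)|\le5L\sqrt D\sigma$ for $j\ge1$.

Let $b_Q$ be the centre of $Q$. On the complex polydisc $\|a-b_Q\|_\infty\le2r_j=\sigma/G$, regularity gives $\|Z(a)-Z(b_Q)\|_2\le\sigma$. Hence $|g_j|\le5L\sqrt D\sigma$ there. This also holds for $j=0$, because then $|\Phi(\operatorname{Re}Z(a))|\le2L$.

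**Step 2: polynomial approximation.** In the rescaled coordinates, the polydisc has radius $4$. By Cauchy's estimates, the Taylor coefficient of $g_j$ with multi-index $\nu$ is at most $\Lambda4^{-|\nu|}$. Let $P$ be the part of the series with all $\nu_i<m$. We have
$$\sum_{\max_i\nu_i\ge m}(1+|\nu|)4^{-|\nu|}\le\sum_{\max_i\nu_i\ge m}2^{-|\nu|}\le k2^{k-m}\le k2^kT^{-5}.$$
So on $Q$, in the original coordinates, $|g_j-P|\le\Lambda T^{-5}$ and $\|\nabla(g_j-P)\|_1\le\Lambda T^{-4}$.

**Step 3: the kernel.** Write $X_j(b,v)=\kappa(a)\hat\Psi_j(\hat Z)$. Orthogonality of the Legendre polynomials gives $\mathbb E[\mathcal K_Q(b,a)P(a)]=P(b)$ for all $b$. Differentiating in $b$ gives
$$\mathbb E[\kappa(a)P(a)]=P(b)+\langle\nabla P(b),v-b\rangle .$$
On $[-1,1]$ we have $|\mathsf L_n|\le1$ and $|\mathsf L_n'|\le n(n+1)/2$. Therefore
$$|\kappa(a)|\le m^{2k}+km^{2k+2}\|v-b\|_\infty/r_j\le\Lambda T.$$
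Since $|\hat\Psi_j(\hat Z)|\le\Lambda2^{-j}$, the first of these inequalities gives the bound on $|X_j(b,v)|$.

Gaussian concentration gives $\Pr(\bar\xi\ne\xi)\le T^{-8}$, so $\mathbb E\|\xi-\bar\xi\|_2\le\sqrt D\,T^{-4}$. Given $(a,\hat Z)$, the mean of $\hat\Psi_j(\hat Z)$ is thus within $\Lambda T^{-3}$ of $g_j(a)$, and hence of $P(a)$. Multiplying by $\kappa(a)$, averaging, and applying Step 2 at $b$ proves the bias bound. ∎

### A.2 Proof of Corollary 5

By Lemma 4, each term is at most $\Lambda2^{-j}/r_j\le\Lambda$ in absolute value. The event $a\in Q_j(b)$ has probability $r_j$, and given this event $a$ is uniform on $Q_j(b)$. So the $j$-th term has mean within $\Lambda T^{-2}$ of $g_j(b)$. With $J=\lceil\log_2T\rceil$, these values sum to $\Phi_J(Z(b))$, which is within $L\sqrt D/T$ of $\Phi(Z(b))$. ∎

### A.3 Proof of Lemma 6

Assume $a\ne b$ and let $\varrho=1/(G\|a-b\|_\infty)\ge2$. The map $z\mapsto Z(b+z(a-b))-Z(b)$ has norm at most $1$ for complex $|z|\le\varrho$. Cauchy's estimates give
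$$\|Z(a)-Z(b)-Z'(b)(a-b)\|_2\le\sum_{n\ge2}\varrho^{-n}\le2\varrho^{-2}.$$
Now apply the gradient inequality at $Z(b)$ to the convex, $L$-Lipschitz function $\Phi_j$. ∎

### A.4 Proof of Lemma 8

(a) Let $\Lambda_1=dk\Gamma$. Consider two runs that use $a_1,\dots,a_{s-1}$ before time $s$ and $b$ after time $s$. At time $s$, one uses $a_s$ and the other uses $b$. At time $s+1$ they differ by at most $\Lambda_1\|a_s-b\|_\infty$. By time $t$ this gap has been multiplied by at most $\Gamma2^{-(t-s-1)/\tau}$. Sum over $s<t$.

(b) Let $a$ be complex, and let $e_t=x_t(a)-x_t(b)$. The identity $\mathbf 1^\top F(x,a)=1$ is polynomial, so it holds for all complex $(x,a)$ with $\mathbf 1^\top x=1$. Hence $e_t$ sums to zero, and $\mathsf J_t=(1-\gamma_t)\partial_xF(x_t(b),b)$ preserves zero-sum vectors. While $\|e_t\|_1\le1$ and $\|a-b\|_\infty\le1$, Taylor's theorem gives
$$\|e_{t+1}-\mathsf J_te_t\|_1\le\Lambda_1\big(\|a-b\|_\infty+\|e_t\|_1^2\big).$$

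The product $\mathsf J_{t+n-1}\cdots\mathsf J_t$ is the derivative of the $n$-step map. On real zero-sum vectors its norm is at most $\Gamma2^{-n/\tau}$; at boundary points of $\Delta^d$ this follows by continuity. On complex zero-sum vectors the norm is at most twice as large. Since $\sum_{n\ge0}2^{-n/\tau}\le2\tau$, unrolling from $e_1=0$ gives, with $\Lambda_2=4\tau\Gamma\Lambda_1$,
$$\|e_{t+1}\|_1\le\Lambda_2\Big(\|a-b\|_\infty+\max_{s\le t}\|e_s\|_1^2\Big).$$
If $\|a-b\|_\infty\le1/(4\Lambda_2^2)$, induction gives $\|e_t\|_1\le2\Lambda_2\|a-b\|_\infty\le1$ for all $t$. Take $G=\lceil4\Lambda_2^2\rceil$. ∎

## Appendix B. Proof of Theorem 11(a)

We use two known results.

**Exponential weights.** Start from the uniform distribution on a finite set $\mathcal E$, and update $p_{n+1}\propto p_ne^{-\eta\ell_n}$ with nonnegative losses. Then every distribution $q$ satisfies
$$\sum_n\langle p_n-q,\ell_n\rangle\le\frac{\log|\mathcal E|}\eta+\frac\eta2\sum_n\langle p_n,\ell_n^2\rangle.\tag{3}$$

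**Bandit convex optimization** (Fokkema et al., 2024, Theorem 1). Let $N$ convex losses with values in $[0,1]$ be fixed in advance on a convex body in $\mathbb R^p$. Suppose the learner observes its loss plus noise $\varepsilon$ that conditionally has mean zero and $\mathbb Ee^{\varepsilon^2}\le2$. There is an algorithm with regret at most $p^{3.5}\sqrt N\,\mathrm{polylog}(N,p,1/\delta)$ with probability $1-\delta$. It runs in polynomial time given a membership oracle.

Bernoulli feedback with the correct mean meets the noise condition. Membership in $\mathcal M_b$ can be tested in polynomial time. Let $M_c=(u_0\mathbf 1^\top,0,\dots,0)$, so that every entry of $U_n(M_c)$ is $1/d$. Within the affine space defined by the column sums, $\mathcal M_b$ contains the $\ell_\infty$-ball of radius $1/(d(H+1))$ around $M_c$. It is therefore a convex body in that space, with known polynomially bounded inner and outer radii.

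### B.1 Signal Realizability

Let $\pi\in\Pi_\tau$ have strength $\alpha$. The first block of $\mathbb A^\tau(p,s)$ is $((1-\alpha)A)^\tau p$ plus a nonnegative vector of mass $1-(1-\alpha)^\tau$. Hence
$$2\theta(\alpha)\le\tfrac12+2\big(1-(1-\alpha)^\tau\big).$$
Also $2\theta(\alpha)\le2(1-\alpha)^\tau$. Adding the two inequalities gives $\theta(\alpha)\le5/8$, as claimed in Section 3.1.

On zero-sum vectors, $P_a$ agrees with $(1-\alpha(a))A$. Its $n$-th power has $\ell_1$ operator norm at most
$$(5/8)^{\lfloor n/\tau\rfloor}\le2\cdot2^{-n/(2\tau)}\tag{4}$$
on such vectors. So the reference system is $(2\tau,d+1)$-forgetting, and $Z_t$ is $\Lambda$-regular by Lemma 8(b).

The sequence $x_t-q_t$ follows the reference system under the strengths actually played, and $\hat o_t$ is its output. Lemma 8(a) and the choice of $H$ give
$$\|\hat o_t-o_t(a)\|_1\le\Lambda T^{-4}\quad\text{whenever }\alpha_{t-H}=\dots=\alpha_{t-1}=\alpha(a).\tag{5}$$
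Thus Step 3 of Algorithm 1 uses a valid reading of $Z_{t_n}$ at the probe.

The function $\Phi_t^{b,M}$ is $\Lambda$-Lipschitz with values in $[0,5]$. By (4), cutting the sum in (2) changes $y_t(b,M)$ by at most $\Lambda T^{-4}$. Hence
$$|\Phi_t^{b,M}(Z_t(b))-f_t(b,M)|\le\Lambda/T.\tag{6}$$

### B.2 Approximation of Simplex-LDCs

**Lemma 14.** For every $\pi\in\Pi_\tau$ there are $b\in\mathcal B$ and $M\in\mathcal M_b$ such that $|f_t(b,M)-c_t^\pi|=O(1/T)$ for all $t\le T$.

*Proof.* Let $\mathcal X=\Delta^d\times\Delta^{d_s}$ and $\mathcal D=\mathcal X-\mathcal X$. The set $\mathcal D$ consists of the pairs of zero-sum vectors that each have $\ell_1$-norm at most $2$. We have $\mathbb A\mathcal D\subseteq\mathcal D$ and $\mathbb A^\tau\mathcal D\subseteq\frac14\mathcal D$. The matrix $\mathsf C=[D_\pi C\ \ C_\pi]$ sends the joint state to the control and maps $\mathcal X$ into $\Delta^d$.

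**Step 1: rounding the strength.** Choose $b\in\mathcal B$ with $\alpha(b)$ within $\delta=1/(16\tau T)$ of the strength of $\pi$. Let $\pi'$ be $\pi$ with strength $\alpha(b)$, and let $\mathbb A_b$ be its closed-loop matrix. Then $(\mathbb A_b-\mathbb A)\mathcal X\subseteq\delta\mathcal D$. The identity $\mathbb A_b^n-\mathbb A^n=\sum_{i<n}\mathbb A^i(\mathbb A_b-\mathbb A)\mathbb A_b^{n-1-i}$ gives
$$(\mathbb A_b^n-\mathbb A^n)\mathcal X\subseteq\tfrac43\tau\delta\,\mathcal D=\tfrac1{12T}\mathcal D\qquad\text{for all }n.$$
It follows that $\mathbb A_b^\tau\mathcal D\subseteq\frac12\mathcal D$. The joint state of $\pi$ is $\sum_n\lambda_{t,n}\mathbb A^{n-1}(w_{t-n},s_1)$, and likewise for $\pi'$. So their costs differ by $O(1/T)$ per step.

**Step 2: exact representation.** Define
$$\Xi=\begin{bmatrix}\alpha(b)B\big(D_\pi+(C_\pi s_1-u_0)\mathbf 1^\top\big)\\ B_\pi+(A_\pi s_1-s_1)\mathbf 1^\top\end{bmatrix}.$$
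Its columns lie in $\mathcal D$, and $\mathbb A_b(x,s_1)=(P_bx,s_1)+\Xi Cx$ for $x\in\Delta^d$. Put $M_*^{[0]}=D_\pi+C_\pi s_1\mathbf 1^\top$, which is stochastic, and $M_*^{[i]}=\mathsf C\mathbb A_b^{i-1}\Xi$ for $i\ge1$. Telescoping, as in Lu et al., gives for $w\in\Delta^d$
$$\sum_{i=0}^{n-1}M_*^{[i]}CP_b^{\,n-1-i}w=\mathsf C\mathbb A_b^{n-1}(w,s_1)\in\Delta^d.\tag{7}$$

**Step 3: truncation.** For $i\ge1$, the columns of $M_*^{[i]}$ lie in $2^{-\lfloor(i-1)/\tau\rfloor}(\Delta^d-\Delta^d)$. Dropping the terms $i>H$ thus changes (7) by at most $8\tau T^{-8}$ in $\ell_1$.

Let $M=(1-\frac1T)M_*^{[0:H]}+\frac1TM_c$. Every entry of $U_n(M)$ is at least $\frac1{dT}-8\tau T^{-8}\ge0$, so $M\in\mathcal M_b$. By (7), $u_t(b,M)$ is within $3/T$ of the control of $\pi'$. Since $\sum_{i\ge1}\alpha(1-\alpha)^{i-1}\le1$, the outputs are also within $3/T$. ∎

### B.3 Bounding the Execution Error

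Suppose steps $t-3H,\dots,t$ lie in epoch $n$ and outside its probe window. Write $(b,M)=(b_n,M_n^{b_n})$. By (5), $\hat o_s$ is within $\Lambda T^{-4}$ of $o_s(b)$ for $t-2H\le s\le t$. Projection is nonexpansive and fixes $u_s(b,M)$. So $u_s$ is within $\Lambda T^{-4}$ of $u_s(b,M)$ for $t-H\le s\le t$.

Unrolling the dynamics for $H$ steps and using (4) gives $\|y_t-y_t(b,M)\|_1\le\Lambda T^{-4}$. The cost paid is therefore within $\Lambda/T$ of $f_t(b,M)$. This covers all but $9H$ steps of each epoch, so the total execution error is at most $\Lambda N$.

### B.4 Wrapping Up

Fix $\pi$, and take $(b,M)$ from Lemma 14. The functions
$$\ell_n(b',M')=\frac12+\frac1{2RS}\sum_{t\in\mathcal S_n}f_t(b',M')$$
are fixed in advance, convex in $M'$, and take values in $[0,1]$. Condition on the past and on the current proposals. By Corollary 5 and (6), each $\beta_n(b')$ is then a Bernoulli variable with mean within $\Lambda/T$ of $\ell_n(b',M_n^{b'})$.

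The transcript of copy $b$ is therefore within total variation distance $N\Lambda/T$ of one with exactly unbiased feedback. Use the bandit guarantee with $\delta=1/T$. Since $N\le T^{2/3}$,
$$\mathbb E\sum_n\big(\ell_n(b,M_n^b)-\ell_n(b,M)\big)\le\Lambda\sqrt N+\Lambda N^2/T\le\Lambda\sqrt N.$$
Applying (3) to the bits and taking expectations gives
$$\mathbb E\sum_n\big(\ell_n(b_n,M_n^{b_n})-\ell_n(b,M_n^b)\big)\le\Lambda\sqrt N.$$

Multiply both bounds by $2RS$ and insert them in the decomposition of Section 3.2. At most $3H(N+1)+S$ steps are unscored. The regret is at most $\Lambda(N+S\sqrt N)\le\Lambda T^{2/3}$. There are polynomially many copies, and each estimate needs $O(\log T)$ cost evaluations, so the running time is polynomial. ∎

## Appendix C. Algorithm 2 and Proof of Theorem 13(a)

Let $Z_t(a)=(y_t(a),a)$. By Lemma 8(b), it is $G$-regular for some $G\le\Lambda$ computable from $d,k,\tau,\Gamma$. Let
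$$\Phi^t(\zeta)=\min_{\zeta'\in\Delta^{d_y}\times[0,1]^k}\big\{c_t(\zeta')+\|\zeta-\zeta'\|_1\big\},$$
which is a convex Lipschitz extension of $c_t$. Set
$$k'=\max(k,3),\quad I=\Big\lceil\frac{\log_2T}{k'+3}\Big\rceil,\quad J=2I,\quad V=2^{(k'-3)I},$$
$$H=\lceil4\tau\log_2T\rceil,\quad S=2^JH,\quad N=\lfloor T/(H+S)\rfloor,\quad\eta=(NV)^{-1/2}.$$

A *patch* is a level-$I$ cell. An *expert* $e$ is a patch together with one of its vertices $v(e)$. There are at most $\Lambda T$ experts. Let $R_j\le\Lambda2^{-\min(j,I)}$ be the bound on $|X_j(b,v)|$ from Lemma 4 for $\|v-b\|_\infty\le r_I$.

> **Algorithm 2.** Start with $p$ uniform over the experts. Each of the $N$ epochs has $H$ warm-up steps and $S$ scored steps.
>
> 1. Let $b(e)$ be the $p$-weighted barycentre of the vertices of the patch of $e$. Let $\mu$ be the law of $b(e)$ for $e\sim p$.
> 2. Draw $j\in\{0,\dots,J\}$ and a parity $\omega\in\{0,1\}$ uniformly. Split the scored steps into equal consecutive segments $s=1,\dots,2^j$, viewed as the leaves of a binary tree of depth $j$.
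> 3. Give the root a level-$0$ cell drawn according to $\mu$. Independently give each child of a node with cell $Q$ a cell of the next level, drawn according to $\mu(\cdot\mid Q)$. Leaf $s$ receives a cell $Q_s$. Draw $b_s\sim\mu(\cdot\mid Q_s)$.
> 4. Schedule $b_s$ for segment $s$, and $b_1$ for the warm-up. For each $s\equiv\omega\pmod2$, draw a uniform time $t_s$ in segment $s$ and a uniform probe $a^s\in Q_s$. Play $a^s$ for $t_s-H\le t<t_s$, and follow the schedule otherwise.
> 5. For $b(e)\in Q_s$, let $X^s(e)$ be $X_j(b(e),v(e))$, computed for $\Phi^{t_s}$ from the reading $(y_{t_s},a^s)$. Update $p(e)\propto p(e)\exp(-\eta\hat\ell(e))$, where
> $$\hat\ell(e)=\frac{2(J+1)}{2^j}\sum_{s\equiv\omega}\frac{\mathbf 1[b(e)\in Q_s]}{\mu(Q_s)}\big(X^s(e)+R_j\big)\ \ge0 .$$
>
> Hold the setting fixed in any remaining steps.

Segments have length at least $H$, so the probe windows are disjoint and lie within the epoch. By Lemma 8(a), each $(y_{t_s},a^s)$ is a valid reading of $Z_{t_s}$.

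Let $f_t=\Phi^t\circ Z_t$ and $\tilde f_t=\Phi^t_J\circ Z_t$. Then $|f_t-\tilde f_t|\le\Lambda4^{-I}$. In the next two steps we fix an epoch and condition on the past. Let $\bar f$ be the average of $\tilde f_t$ over its scored steps, and define
$$\ell(e)=\bar f(b(e))+\langle\nabla\bar f(b(e)),v(e)-b(e)\rangle.$$

**Step 1: the mean.** Given $j$, each $b_s$ has law $\mu$. So $Q_s=Q_j(b(e))$ with probability $\mu(Q_j(b(e)))$. The factor $2(J+1)$ compensates for the choices of $\omega$ and $j$. Lemma 4 and telescoping over the levels give
$$\Big|\mathbb E\hat\ell(e)-\ell(e)-\sum_{j\le J}R_j\Big|\le\Lambda T^{-2}.\tag{8}$$
The shift $\sum_jR_j$ is the same for all experts.

**Step 2: the second moment.** Since $0\le X^s(e)+R_j\le2R_j$,
$$\langle p,\hat\ell^2\rangle\le\frac{16(J+1)^2R_j^2}{4^j}\sum_{s,s'}\frac{\mathbf 1[Q_s=Q_{s'}]}{\mu(Q_s)}.$$
Suppose the lowest common ancestor of $s$ and $s'$ has depth $i$. Write $Q^{(i)}$ for the level-$i$ cell containing a level-$j$ cell $Q$. Then $\Pr(Q_s=Q_{s'}=Q)=\mu(Q)^2/\mu(Q^{(i)})$. The summand therefore has mean
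$$\sum_{Q:\,\mu(Q)>0}\frac{\mu(Q)}{\mu(Q^{(i)})},$$
which is the number of level-$i$ cells of positive mass. Since $\mu$ has one atom per patch, this number is at most $\Lambda2^{k\min(i,I)}$. At most $2^i4^{j-i}$ ordered pairs have their lowest common ancestor at depth $i$. Hence
$$\mathbb E\langle p,\hat\ell^2\rangle\le\Lambda\max_{i\le j\le J}4^{-\min(j,I)}\,2^{-i}\,2^{k\min(i,I)}\le\Lambda\max_{i\le I}2^{(k-3)i}=\Lambda V.\tag{9}$$

**Step 3: regret of the schedule.** Let $\bar a_t$ be the scheduled setting. Let $a^*$ be any comparator, and let $q$ be a distribution with mean $a^*$ on the experts of its patch.

Since $b(e)$ is a barycentre, the linear terms cancel under $p$, and $\langle p,\ell\rangle=\mathbb E_{b\sim\mu}\bar f(b)$. Lemma 6 gives $\langle q,\ell\rangle\le\bar f(a^*)+\Lambda4^{-I}$. Combining these facts with (3), (8) and (9),
$$\mathbb E\sum_{t\text{ scored}}\big(f_t(\bar a_t)-f_t(a^*)\big)\le\Lambda\big(S\sqrt{NV}+T4^{-I}\big).$$

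**Step 4: execution.** Each internal node is the lowest common ancestor of exactly one pair of consecutive leaves. If it has depth $i$, their scheduled settings are within $r_i$ in $\ell_\infty$. So within an epoch the schedule moves by at most $\sum_{i<j}2^ir_i\le J$, and between epochs it moves by at most $1$.

In the window of probe $s$ we have $\|a_t-\bar a_t\|_\infty\le r_j+\|b_s-b_{s-1}\|_\infty$, where $b_0=b_1$. These deviations total at most $H(J+1)$ per epoch. It follows that $\sum_t\|a_t-a_{t-1}\|_\infty\le\Lambda N$. Lemma 8(a) with $b=a_t$ then gives $\sum_t\|y_t-y_t(a_t)\|_1\le\Lambda N$. Since $f_t$ is $\Lambda$-Lipschitz,
$$\sum_{t\text{ scored}}|c_t(y_t,a_t)-f_t(\bar a_t)|\le\Lambda N.$$

**Wrapping up.** At most $H(N+1)+S$ steps are unscored, and $N\le T/S\le T4^{-I}$. The regret is therefore at most
$$\Lambda\Big(4^I+T4^{-I}+\sqrt{T2^{(k'-1)I}}\Big)\le\Lambda T^{(k'+1)/(k'+3)}=\Lambda T^{\rho_k}.\qquad∎$$

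## Appendix D. Proofs of the Lower Bounds

Here $T$ is large, and implicit constants depend only on $k$. We draw the disturbances at random in advance. A lower bound on the expected regret then holds for some fixed sequence.

### D.1 A Drift That Hides Information

We use the random walk of Dekel et al. (2014), with values in a function space. Let $\ell=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(32\ell)$. Let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. With independent standard Brownian motions $\beta_t$ on $[0,1]$, define
$$W_0=0,\qquad W_t=W_{t^-}+\sigma\beta_t .$$
Each $W_t$ is a sum of at most $\ell$ increments. By the reflection principle, $\Pr(\sup|W_t|>\frac1{16})\le2e^{-2\ell}\le2T^{-2}$. So the *good event*, that $\sup|W_t|\le\frac1{16}$ for all $t\le T$, fails with probability at most $2/T$.

For an absolutely continuous function $\phi$ on $[0,1]$ with $\phi(0)=0$, write $\|\phi\|^2=\int_0^1(\phi')^2$. Write $\mathrm{Move}=\sum_{t=2}^T\|a_t-a_{t-1}\|_1$.

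**Lemma 15.** Let $\mathcal V$ be a finite set with $|\mathcal V|\ge2$, and let the sets $U_v\subseteq[0,1]^k$, for $v\in\mathcal V$, be disjoint. Suppose the functions $\phi_v(a)$ satisfy, for all $a,a'\in[0,1]^k$,
$$\frac1{|\mathcal V|}\sum_v\|\phi_v(a)\|^2\le\kappa,\qquad\frac1{|\mathcal V|}\sum_v\|\phi_v(a)-\phi_v(a')\|^2\le\kappa\|a-a'\|_1 .$$
In each round, a player who does not know $v$ chooses $a_t$ and then observes the function $Y_t=W_t+\phi_v(a_t)$. If $\epsilon>0$ and $\kappa(1+\epsilon T)\le2^{-12}\ell^{-3}$, then for some $v$,
$$\mathbb E_v\big[\mathrm{Move}+\epsilon\,\#\{t:a_t\notin U_v\}\big]\ge\epsilon T/4 .$$

*Proof.* Modify the player so that it stops moving when its movement is about to exceed $\epsilon T$. Let $n_v$ count the rounds in which the modified player is outside $U_v$. The quantity in brackets for the original player is always at least $\epsilon n_v$. So it suffices to study the modified player.

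Let $\mathbb P_v$ be the law of its transcript under $v$, and let $\mathbb P_0$ be the law when $Y_t=W_t$. With the conventions $Y_0=0$ and $\phi_v(a_0)=0$, under $\mathbb P_v$ we have
$$Y_t-Y_{t^-}=\sigma\beta_t+\phi_v(a_t)-\phi_v(a_{t^-}).$$
The Cameron–Martin formula and the chain rule give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\frac1{2\sigma^2}\,\mathbb E_0\sum_t\|\phi_v(a_t)-\phi_v(a_{t^-})\|^2 .$$
At most $\ell$ indices have $t^-=0$. Each round lies in at most $\ell$ of the intervals $(t^-,t]$, because those of equal length are disjoint. So the divergence, averaged over $v$, is at most $\kappa\ell(1+\epsilon T)/(2\sigma^2)\le1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$.

Disjointness implies that the average of $\mathbb E_0n_v$ is at least $T/2$. Hence the average of $\mathbb E_vn_v$ is at least $T/4$. ∎

In both constructions below, a player who sees $Y_t$ can simulate the controller's observations on the good event. Off that event, Nature uses arbitrary valid disturbances, and the simulation continues arbitrarily. This changes all expectations by $O(1)$.

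### D.2 Proof of Theorem 11(b)

Let $A$ move the four states along $1\to2\to3\to4\to4$. Let $B$ send everything to state $4$, and let $y=(x(3),1-x(3))$. Every Markov policy lies in $\Pi_3$, and $u_t$ has no effect.

Write $b_t=1-\alpha_t=b_-+\delta a_t$, where $b_-=1-\overline\alpha$, $\delta=\overline\alpha-\underline\alpha$ and $a_t\in[0,1]$. Let $b_+=b_-+\delta$. For a hidden sign $v$ and $\epsilon=T^{-1/3}/(32\ell)$, set $\gamma_t=\frac12$ and
$$w_t=\big(\tfrac14,\ \tfrac14+v\epsilon,\ \tfrac14+W_t(1),\ *\big),\qquad x_1=\big(\tfrac18,\ \tfrac18+\tfrac{v\epsilon}2,\ 0,\ *\big),$$
where $*$ is the remaining mass. With $b_0=0$, the dynamics give $x_t(1)=\frac18$, $x_t(2)=\frac{b_{t-1}}{16}+\frac18+\frac{v\epsilon}2$, and
$$x_{t+1}(3)=\frac{b_tb_{t-1}}{32}+\frac{b_t}{16}+\frac18+\frac12\Big(W_t(1)+\frac{v\epsilon b_t}2\Big).$$
So the observations can be simulated from $Y_t$ with $\phi_v(a)(q)=v\epsilon(b_-+\delta a)q/2$. These functions satisfy the hypotheses of Lemma 15 with $\kappa=\epsilon^2$.

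Use the cost $c(y,u,\alpha)=1-y(1)+\frac{2+b_-+b_+}{32}(\overline\alpha-\alpha)$. Up to $O(1)$ and terms that do not depend on the controller, the total cost is
$$\frac1{32}\sum_{t\ge2}(b_t-b_-)(b_+-b_{t-1})-\frac{v\epsilon}4\sum_t(b_t-b_-)=\frac{\delta^2}{32}\sum_{t\ge2}a_t(1-a_{t-1})-\frac{v\epsilon\delta}4\sum_ta_t .$$
The sum $\sum a_t(1-a_{t-1})$ vanishes for the constant comparator $a^v=(1+v)/2$. For the controller it is at least $(\mathrm{Move}-1)/2$, since $a_t(1-a_{t-1})\ge(a_t-a_{t-1})_+$.

Let $U_v=\{a:|a-a^v|<\frac12\}$. The regret is at least
$$\frac{\delta^2}{64}\big(\mathrm{Move}+\epsilon\,\#\{t:a_t\notin U_v\}\big)-O(1).$$
Lemma 15 gives expected regret at least $\delta^2\epsilon T/256-O(1)$ for one of the two signs. ∎

### D.3 Proof of Theorem 13(b)

For $k\le3$, use the system of D.2 with $\mathcal I=[0,1]$ and leave the other levers idle. From now on let $k\ge4$, and let $h\in(0,1)$ be a small width chosen at the end.

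**Step 1: random affine functions.** Let $g\in\mathbb R^k$ have a smooth radial density supported in the ball of radius $k^{-1/2}$. Then $|\langle g,a\rangle|\le1$ for all $a\in[-1,1]^k$.

Let $n=k+4$. Fix a smooth function $\chi$ supported in $[-1,1]$ such that $\varphi=\chi^{(n-2)}$ has $\varphi(0)<0$ and $\psi=\varphi''$ has $|\psi|\le1$. For example, take a small multiple of $-\xi^{n-2}$ times a bump function equal to $1$ near $0$. On $[-2,2]$ define the probability density
$$\mu(z)=\frac{h}{c_h(h^2+z^2)},\qquad c_h=2\arctan(2/h)\in[2,\pi],$$
and let $q$ be its distribution function.

Fix a hidden point $v\in[0,1]^k$. Given $W$, draw functions $z_t(a)=s_t+\langle g_t,a\rangle$ independently. Each is of one of two types, with probability $\frac12$ each.

- *Sloped.* Here $g_t$ is distributed as $g$. Given $g_t$, the intercept has density $\frac14\big(1+\psi((s+\langle g_t,v\rangle)/h)\big)$ on $[-2,2]$.
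- *Flat.* Here $g_t=0$. The intercept has density $\mu(s)\big(1+W_t(q(s))-\int_0^1W_t\big)$.

Both are probability densities on the good event.

**Step 2: the population.** The $5k+2$ states are a sink, a state $\mathsf Y$, and states $\mathsf H_i,\mathsf R_i^0,\mathsf R_i^1,\mathsf R_i^2,\mathsf R_i^3$ for each $i\le k$. The transitions $\mathsf H_i\to\mathsf Y$, $\mathsf R_i^0\to\mathsf R_i^1$ and $\mathsf R_i^1\to\mathsf R_i^2$ each have probability $a_i$. The transition $\mathsf R_i^1\to\mathsf R_i^3$ has probability $1-a_i$. All other mass goes to the sink. This system is bilinear and forgets its state completely in three steps.

The sensor reports $\mathsf Y$ and each of $\mathsf R_i^1,\mathsf R_i^2,\mathsf R_i^3$, and pools the other states. Let $\gamma_t=\frac12$ and $\delta=1/(3k+2)$. Set
$$w_t(\mathsf R_i^0)=\delta,\qquad w_t(\mathsf H_i)=\delta(1+g_{t+1,i}),\qquad w_t(\mathsf Y)=\tfrac\delta2(2+s_t).$$
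Start with $x_1(\mathsf R_i^0)=\frac\delta2$ and $x_1(\mathsf H_i)=\frac\delta2(1+g_{1,i})$. All unassigned mass is in the sink. With $a_0=0$, we get
$$x_{t+1}(\mathsf Y)=\tfrac\delta4\Big(2+\sum_ia_{t,i}+z_t(a_t)\Big),\qquad x_{t+1}(\mathsf R_i^1)=\tfrac\delta4a_{t,i},$$
$$x_{t+1}(\mathsf R_i^2)=\tfrac\delta8a_{t,i}a_{t-1,i},\qquad x_{t+1}(\mathsf R_i^3)=\tfrac\delta8(1-a_{t,i})a_{t-1,i}.$$

So the only new information in $y_{t+1}$ is $z_t(a_t)$. Moreover $z_t(a_t)$, $a_t$, $a_{t-1}$ and $\langle a_t,a_{t-1}\rangle$ are fixed affine functions of $y_{t+1}$. With $\lambda=\mathbb Eg_1^2/8$, where $g_1$ is the first coordinate of $g$, the formula
$$c(y_{t+1})=|z_t(a_t)|-\lambda\langle a_t,a_{t-1}\rangle+2\|a_t-a_{t-1}\|_1\tag{10}$$
thus defines a fixed convex, $O(1)$-Lipschitz cost. Shifting and rescaling it to meet our normalization changes the regret by a constant factor.

**Step 3: the observation law.** For $x\in\mathbb R^k$, let $\psi_x(\xi)=\mathbb E\psi(\xi-\langle g,x\rangle)$. Let $\nu_a$ be the density of $U+\langle g,a\rangle$, where $U$ is independent and uniform on $[-2,2]$. With $x=(a-v)/h$, the density of $z_t(a)$ given $W$ is
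$$\tfrac12\nu_a(z)+\tfrac18\psi_x(z/h)+\tfrac12\mu(z)\Big(1+W_t(q(z))-\int_0^1W_t\Big).\tag{11}$$

Define $\phi_v(a)$ by $\phi_v(a)(q(z))=\psi_x(z/h)/(4\mu(z))$. The function $\psi_x(z/h)$ has integral zero and vanishes for $|z|>1+h$. So $\phi_v(a)$ vanishes at $0$ and has integral zero. With $Y_t=W_t+\phi_v(a)$, the density (11) equals
$$\tfrac12\nu_a+\tfrac12\mu\cdot\Big(1+Y_t\circ q-\int_0^1Y_t\Big).$$
A player who sees $Y_t$ can therefore simulate the observation without knowing $v$.

**Step 4: the information is local.** Let $r=\|x\|_2$, and let $f$ be the density of the first coordinate of $g$. The function $\psi_x$ is supported in $|\xi|\le1+r$. For $r\ge1$, integrating by parts $n$ times gives
$$\psi_x(\xi)=r^{-n-1}\int\chi(\omega)\,f^{(n)}\Big(\frac{\xi-\omega}r\Big)\,d\omega .$$
Hence $\psi_x$, $\partial_\xi\psi_x$ and their gradients in $x$ are all $O((1+r)^{-n-1})$. For $r\le1$, the same bounds follow by differentiating the definition of $\psi_x$.

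Changing variables to $\xi=z/h$ gives
$$\|\phi_v(a)\|^2=\frac{c_h^3h^2}{16}\int\Big(\partial_\xi\big[(1+\xi^2)\psi_x(\xi)\big]\Big)^2(1+\xi^2)\,d\xi=O\big(h^2(1+r)^{5-2n}\big).$$
The same calculation applies to $h\,\partial_{a_i}\phi_v(a)$. Since $n=k+4$,
$$\|\phi_v(a)\|+h\max_i\|\partial_{a_i}\phi_v(a)\|=O\Big(h\big(1+\|a-v\|_2/h\big)^{-k-1}\Big).$$

Summed over $v$ in any $h$-separated set $\mathcal V$, the right side is $O(h)$. Thus $\sum_v\|\phi_v(a)\|=O(h)$. Integrating along a segment also gives $\sum_v\|\phi_v(a)-\phi_v(a')\|=O(\|a-a'\|_1)$. Every term in these two sums is $O(h)$. So the hypotheses on $\phi_v$ in Lemma 15 hold with
$$\kappa=O(h/|\mathcal V|).\tag{12}$$

**Step 5: the dip.** For $|m|\le2$ we have $\mathbb E|U+m|=1+m^2/4$. For every $m$ we have $\int|\xi|\,\varphi''(\xi-m)\,d\xi=2\varphi(-m)$. Put $\bar\varphi(x)=\frac14\mathbb E\varphi(\langle g,x\rangle)$. Then (11) gives
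$$\mathbb E\big[\,|z_t(a)|\ \big|\ W\big]=\lambda\|a\|_2^2+h^2\,\bar\varphi\Big(\frac{a-v}h\Big)+m_t,$$
where $m_t$ does not depend on $a$. Given $W$, the function $z_t$ is independent of $(a_{t-1},a_t)$. Also $|\lambda\langle a_t,a_t-a_{t-1}\rangle|\le\|a_t-a_{t-1}\|_1$. So the conditional mean of (10) is at least
$$h^2\,\bar\varphi\Big(\frac{a_t-v}h\Big)+\|a_t-a_{t-1}\|_1+m_t,$$
with equality when $a_t=a_{t-1}$.

We have $\bar\varphi(0)<0$ and $\bar\varphi(x)\to0$ as $\|x\|_2\to\infty$. Choose a constant $R\ge1$ with $\bar\varphi(x)\ge\bar\varphi(0)/2$ for $\|x\|_2\ge R$. Let $\epsilon=h^2|\bar\varphi(0)|/2$ and $U_v=\{a:\|a-v\|_2<Rh\}$. Compare the controller with the constant setting that minimizes $\bar\varphi((a-v)/h)$ over the cube. The expected regret is at least
$$\mathbb E_v\big[\mathrm{Move}+\epsilon\,\#\{t:a_t\notin U_v\}\big]-O(1).$$

**Wrapping up.** Let $\mathcal V\subset[0,1]^k$ be a grid of spacing $2Rh$. Then $|\mathcal V|=\Omega(h^{-k})$, and the sets $U_v$ are disjoint. Take $h=c_0(T\ell^3)^{-1/(k+3)}$ for a small constant $c_0$. For large $T$ we have $\epsilon T\ge1$, so (12) gives
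$$\kappa(1+\epsilon T)=O(h^{k+3}T)\le2^{-12}\ell^{-3}.$$
By Lemma 15, some $v$ has expected regret at least
$$\frac{\epsilon T}4-O(1)=\Omega\Big(T^{\frac{k+1}{k+3}}\,\ell^{-\frac6{k+3}}\Big)=\Omega\big(T^{\rho_k}/\log T\big).\qquad∎$$
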